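\documentclass[10pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,algorithm,algpseudocode,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}

\newcommand{\tens}[1]{\bm{\mathcal{#1}}}
\def\tA{\tens{A}}\def\tB{\tens{B}}\def\tC{\tens{C}}\def\tD{\tens{D}}
\def\tF{\tens{F}}\def\tG{\tens{G}}\def\tI{\tens{I}}\def\tR{\tens{R}}
\def\tS{\tens{S}}\def\tW{\tens{W}}\def\tX{\tens{X}}\def\tY{\tens{Y}}
\def\R{\mathbb{R}}\def\C{\mathbb{C}}\def\E{\mathbb{E}}
\DeclareMathOperator{\bcirc}{bcirc}
\DeclareMathOperator{\bd}{bd}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}

\title{A two-thirds law for weighted block Gauss-Seidel methods in t-product tensor regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
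Randomized block Gauss-Seidel methods for tensor regression either solve each block subproblem exactly or take a weighted, pseudoinverse-free step. We ask how far a choice of weights can outperform the exact solve. If the exact method has mean-square convergence gap $\mu$ with blocks of $b$ column slices, we prove that no weights give a gap larger than $O(b^{1/3}\mu^{2/3})$. This holds for every tensor of full column rank and every partition of its columns, even if each block keeps an arbitrary finite linear memory of its own past steps. For a fixed number of blocks, one buffer per block attains the exponent $2/3$ on every such tensor. Without memory, symmetric weights gain at most a factor of order $\sqrt{bp}$ over optimally sampled exact solves, where $p$ is the tube length, and this is sharp. Nonsymmetric tubal step sizes can reach the exponent $2/3$ with only three columns.
\end{abstract}

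\maketitle

\section{Introduction}\label{sec:intro}

The subject of this paper is the least-squares problem
\begin{equation}\label{eq:regression}
\min_{\tX\in\R^{n\times l\times p}}\|\tA\tX-\tB\|_F^2,
\end{equation}
in which $\tA\in\R^{m\times n\times p}$ and $\tB\in\R^{m\times l\times p}$ are given and $\tA\tX$ is the t-product~\cite{KM}. Castillo et al.~\cite{source} solve~\eqref{eq:regression} by drawing a random block $\tau$ of column slices and updating
\begin{equation}\label{eq:weighted}
\tX_{\tau::}\leftarrow\tX_{\tau::}-\tW_\tau\tA_{:\tau:}^*(\tA\tX-\tB).
\end{equation}
Their tensor randomized block Gauss-Seidel method (TRBGS) has weights $\tW_\tau=(\tA_{:\tau:}^*\tA_{:\tau:})^{-1}$. Their pseudoinverse-free averaging method (TRBAGS) has $\tW_\tau=\omega\tI$. One motivation is that the column slices may sit on different servers, of which only one acts at a time.

In the experiments of~\cite{source}, TRBGS is faster on Gaussian tensors, but TRBAGS does better on a deblurring problem. That paper ends by proposing to study other step sizes and weights. Since the exact solve is the best possible single step, this raises a question: \emph{over many steps, how much faster than TRBGS can a method be if only the sampled block acts?} We allow any weights, tuned with full knowledge of $\tA$, and we also let a block weight the gradients that it saw on its earlier visits.

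The answer is governed by the exponent $2/3$. Let $\lambda$ be the smallest eigenvalue of the block-normalized Gram tensor, and suppose for illustration that there are two blocks, sampled by a fair coin. TRBGS needs on the order of $\lambda^{-1}$ iterations per digit. We show that the best such method needs on the order of $\lambda^{-2/3}$, for every tensor of full column rank and with absolute constants. If the blocks were visited alternately, over-relaxation would need only on the order of $\lambda^{-1/2}$ iterations~\cite{Young}.

\subsection{Notation}\label{sec:notation}

Tensors are written in bold calligraphic type, and matrices and vectors in plain type. Slices, the transpose $\tA^*$, the identity $\tI$ and the block-circulant matrix $\bcirc(\tA)$ are as in~\cite{KM,source}. The symbol $\preceq$ denotes the semidefinite order. Fix a primitive $p$th root of unity $\zeta$. The \emph{Fourier faces} of $\tA$ are the matrices $A_f=\sum_{j=1}^p\zeta^{f(j-1)}\tA_{::j}$, indexed by $f$ modulo $p$.

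\begin{fact}[\cite{KM}]\label{fact:faces}
The faces of $\tA\tX$ are $A_fX_f$, the faces of $\tA^*$ are $A_f^*$, and $\|\tA\|_F^2=p^{-1}\sum_f\|A_f\|_F^2$. A list of matrices is the list of faces of a real tensor exactly when $A_{-f}=\overline{A_f}$ for all $f$.
\end{fact}

Thus a real tensor is determined by the $\bar p=\lfloor p/2\rfloor+1$ faces $A_0,\dots,A_{\bar p-1}$.

\emph{We assume throughout} that $\bcirc(\tA)$ has full column rank, so that~\eqref{eq:regression} has a unique solution $\tX^\ddagger$. We also assume that $T$ is a partition of $\{1,\dots,n\}$ into $N\ge2$ blocks of size at most $b$, and that blocks are drawn independently with probabilities $\pi_\tau>0$.

Let $E_\tau$ be the diagonal projection onto the coordinates in $\tau$. Put $\Pi=\sum_\tau\pi_\tau E_\tau$, and let $\bd(Z)=\sum_\tau E_\tau ZE_\tau$ be the block-diagonal part of a matrix $Z$. Define
\[
\Delta_f=\bd(A_f^*A_f),\qquad H_f=\Delta_f^{-1/2}A_f^*A_f\Delta_f^{-1/2},\qquad M_f=\Pi^{1/2}H_f\Pi^{1/2},
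\]
\[
\lambda=\min_f\lambda_{\min}(H_f),\qquad \mu=\min_f\lambda_{\min}(M_f),\qquad \mu^\star=\sup_\pi\mu .
\]
The diagonal blocks of $H_f$ are identities, so $0<\lambda\le1$. Uniform sampling gives $\mu=\lambda/N$. If $P_{\tau,f}$ is the orthogonal projector onto the span of the columns of $A_f$ indexed by $\tau$, then the eigenvalues of $M_f$ are the nonzero eigenvalues of $\sum_\tau\pi_\tau P_{\tau,f}$.

\begin{definition}
The \emph{gap} $\gamma$ of a method on $\tA$ is the supremum of those $\theta\in(0,1)$ for which, for every $\tB$,
\[
\E\|\tA\tX^{(k)}-\tA\tX^\ddagger\|_F^2=O\big((1-\theta)^k\big)\quad\text{as }k\to\infty .
\]
We set $\gamma=0$ if there is no such $\theta$.
\end{definition}

\subsection{Randomized Gauss-Seidel methods and weights}

Leventhal and Lewis~\cite{LL} proved linear convergence of randomized Gauss-Seidel, and Gower and Richt\'arik~\cite{GR} expressed the rate of block methods through the expected projector. The tensor version is~\cite[Theorem 1]{source}. Applied on the range of $\tA$, it shows that TRBGS has gap at least $\mu$. The gap is also at most $2\mu$ (see Lemma~\ref{lem:symmetric}). So $\mu$ measures the speed of TRBGS, and $\mu^\star$ measures its speed under the best sampling distribution.

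Step sizes and weights for pseudoinverse-free block methods are studied in~\cite{Necoara,Moorman,DuSun}, which give convergence guarantees for various choices. The exact mean-square error of a given iteration is described by a linear map on second moments, which Agaskar, Wang and Lu~\cite{AWL} used to optimize sampling probabilities. We use the same map to bound what all choices of weights can achieve.

\subsection{Acceleration and local memory}

Accelerated block coordinate descent has a gap of at least a constant times $\sqrt\lambda/N$~\cite{Nesterov,Tu}. It changes all blocks in each iteration. These changes can be postponed if the blocks share an iteration counter~\cite{LeeSidford} or a clock~\cite{Even}. Heavy-ball momentum, recently added to a tensor block method in~\cite{JKY}, also moves blocks that were not sampled. The worst-case lower bounds of Arjevani and Shamir~\cite{AS} cover accelerated coordinate methods and have the same square-root dependence on the condition number.

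Memory that changes only when its owner is active was proposed for gossip averaging by Cao, Spielman and Yeh~\cite{CSY} and analyzed further in~\cite{LACM}. This is the closest earlier model that we know. We are not aware of an earlier determination of the best exponent for Gauss-Seidel methods of this type.

\subsection{Contributions and Organization}

Section~\ref{subsec:limit} defines block-local methods and states the two-thirds bound. The bound applies to each individual tensor, with constants independent of the tube length and of the size of the memory. Section~\ref{subsec:momentum} gives variants of TRBGS and TRBAGS with one buffer per block, and shows that the exponent is attained. Section~\ref{subsec:memoryless} returns to the memoryless update~\eqref{eq:weighted}, where tensors permit gains that matrices do not. The proofs are in Section~\ref{sec:proofs}.

\section{Methods and Main Results}\label{sec:results}

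\subsection{Block-local methods and the two-thirds bound}\label{subsec:limit}

We give each block a memory $\tY_\tau\in\R^{d_\tau\times l\times p}$, where $d_\tau\ge0$ is arbitrary.

\begin{definition}
A \emph{block-local method} starts from $\tX=0$ and $\tY_\tau=0$ for all $\tau$. When block $\tau$ is drawn, it computes $\tG=\tA_{:\tau:}^*(\tA\tX-\tB)$ and makes the simultaneous updates
\begin{equation}\label{eq:local}
\tX_{\tau::}\leftarrow\tX_{\tau::}-\tW_\tau\tG-\tF_\tau\tY_\tau,\qquad
\tY_\tau\leftarrow\tC_\tau\tG+\tD_\tau\tY_\tau .
\end{equation}
The other blocks and their memories are unchanged. The tensors $\tW_\tau,\tF_\tau,\tC_\tau,\tD_\tau$ are fixed during the run and may depend in any way on $\tA$, $T$ and $\pi$.
\end{definition}

Taking $d_\tau=0$ gives~\eqref{eq:weighted}. This case already contains TRBGS, TRBAGS with any step size, weighted averages of columns, and relaxed or regularized block solves.

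\begin{theorem}\label{thm:limit}
The gap of every block-local method satisfies
\[
\gamma^3\le\frac{16\,b}{\max_f\tr(M_f^{-2})}\qquad\text{and}\qquad\gamma^3\le16N\mu^2 .
\]
In particular, $\gamma\le(16\min\{b,N\})^{1/3}\mu^{2/3}$.
\end{theorem}

The proof combines three inequalities between second moments. In outline, with $N$ fixed, let $x$, $g$ and $d$ stand for the sizes of the error, the gradient and the step. Sampling noise forces $x^2\gtrsim\gamma g^2/\mu^2$, whatever the weights are. Convergence with gap $\gamma$ requires $d\gtrsim\gamma x$. Finally, a block that moves alone changes its own gradient by the size of its step, so $g\gtrsim d$. Together these give $\gamma^3\lesssim\mu^2$.

\subsection{Block Gauss-Seidel methods with local momentum}\label{subsec:momentum}

Algorithm~\ref{alg:lm} adds to each step a slowly decaying sum of the block's own earlier corrections. The recursion for the buffer is of the same kind as the geometrically smoothed momentum of Alderman, Luikart and Marshall~\cite{ALM}. Here, however, a buffer is read and changed only when its block is drawn. The additional storage is one tensor of the size of $\tX$.

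\begin{algorithm}[ht]
\caption{TRBGS or TRBAGS with local momentum}\label{alg:lm}
\begin{algorithmic}
\Procedure{LocalMomentum}{$\tA$, $\tB$, $(\tW_\tau)_{\tau\in T}$, $\eta$, $K$}
\State $\tX=0$, $\tR=-\tB$, and $\tY_\tau=0$ for all $\tau\in T$
\For{$k=1,\dots,K$}
\State Draw $\tau$ uniformly from $T$
\State $\tS=\tW_\tau\tA_{:\tau:}^*\tR$
\State $\tX_{\tau::}\leftarrow\tX_{\tau::}-(\tS+\tY_\tau)$
\State $\tR\leftarrow\tR-\tA_{:\tau:}(\tS+\tY_\tau)$
\State $\tY_\tau\leftarrow(1-16\eta^2)\tY_\tau+\eta\tS$
\EndFor
\State \Return $\tX$
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:momentum}
Run Algorithm~\ref{alg:lm} with either of the following choices:
\begin{enumerate}
\item[(i)] $\tW_\tau=(\tA_{:\tau:}^*\tA_{:\tau:})^{-1}$, in which case put $\lambda_0=\lambda$;
\item[(ii)] $\tW_\tau=\omega\tI$ with $0<\omega\le1/\max_\tau\sigma_{\max}^2(\bcirc(\tA_{:\tau:}))$, in which case put $\lambda_0=\omega\sigma_{\min}^2(\bcirc(\tA))$.
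\end{enumerate}
If $0<\eta\le1/32$ and $256\eta^3\le\lambda_0$, then for every $\tB$, consistent or not,
\[
\E\|\tA\tX^{(k)}-\tA\tX^\ddagger\|_F^2\le\frac1{4\eta}\Big(1-\frac{2\eta^2}{N}\Big)^k\|\tA\tX^{(0)}-\tA\tX^\ddagger\|_F^2 .
\]
The largest permitted $\eta$ gives a gap of at least $\lambda_0^{2/3}/(512N)$, and at least $\lambda_0^{2/3}/(21N)$ when $\lambda_0\le1/128$.
\end{theorem}

Without the buffers, the guarantees of~\cite{source} give a gap of order $\lambda_0/N$. Our two theorems together determine the best dependence on $\lambda$ for each tensor, and the best joint dependence on $\lambda$ and $N$ in the worst case.

\begin{corollary}\label{cor:law}
Under uniform sampling, the supremum $\gamma_{\mathrm{opt}}$ of the gaps of all block-local methods on $\tA$ satisfies
\[
\frac1{512}\,\frac{\lambda^{2/3}}N\le\gamma_{\mathrm{opt}}\le\big(16N\min\{b,N\}\big)^{1/3}\,\frac{\lambda^{2/3}}N .
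\]
For every even $N$, all $b,p\ge1$ and every $\lambda\in(0,1]$, there is a tensor with these parameters on which $\gamma\le4\lambda^{2/3}/N$ for every block-local method and every sampling distribution.
\end{corollary}

\subsection{Weighted methods without memory}\label{subsec:memoryless}

We next compare the update~\eqref{eq:weighted} with optimally sampled TRBGS. We begin with symmetric weights, which include those of TRBAGS. No positivity or step-size restriction is imposed.

\begin{theorem}\label{thm:symmetric}
\begin{enumerate}
\item[(a)] If $\tW_\tau^*=\tW_\tau$ for all $\tau$, then under any sampling distribution the method~\eqref{eq:weighted} has
\[
\gamma\le2\Big(1+\sqrt{\min\{N,b\bar p\}}\Big)\mu^\star .
\]
\item[(b)] Whenever $2\le N\le b\bar p$, there are a tensor $\tA\in\R^{Nb\times Nb\times p}$ and a partition into $N$ blocks of size $b$ such that $\mu^\star\le1/(4N^{3/2})$, while TRBAGS with $\omega=1$ and uniform sampling has $\gamma\ge1/(128N)$.
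\end{enumerate}
\end{theorem}

For single columns of a real matrix, part (a) reads $\gamma\le4\mu^\star$, so weights are worth no more than importance sampling, up to a constant. For tensors, part (b) shows that TRBAGS itself can beat TRBGS by a factor of order $\sqrt{bp}$, however TRBGS samples its blocks. The reason is that one sampling distribution must serve all Fourier faces, whereas the effective step length of TRBAGS varies from face to face. For $b=1$, this example also attains Theorem~\ref{thm:limit} up to an absolute constant.

When $b=1$, each weight is a tube in $\R^{1\times1\times p}$. Tubes are automatically symmetric for $p\le2$. For longer tubes the gain can be unbounded even in fixed dimensions.

\begin{theorem}\label{thm:tubal}
There are absolute constants $c,\varepsilon_0>0$ with the following property. For every $p\ge3$ and $0<\varepsilon\le\varepsilon_0$, there are a tensor $\tA\in\R^{3\times3\times p}$ and three tubal weights such that, with single-column blocks, $\mu^\star\le\varepsilon^6$ and the method~\eqref{eq:weighted} with uniform sampling has $\gamma\ge c\varepsilon^4$.
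\end{theorem}

\section{Proofs of Main Results}\label{sec:proofs}

The normal equations give $\tA^*(\tA\tX-\tB)=\tA^*\tA(\tX-\tX^\ddagger)$. By Fact~\ref{fact:faces}, each column of each face of the error and the memory therefore follows its own homogeneous linear recursion. We work with one such column and omit the index $f$ when it is fixed. By choosing $\tB$, we can make this column of $\tX^{(0)}-\tX^\ddagger$ any real vector. Hence, by linearity, a decay rate that holds for every $\tB$ holds for every complex initial error with zero memory.

\subsection{Lemmas}

Let $x\in\C^n$ be the error multiplied by $\Delta^{1/2}$, let $y=(y_\tau)$ be the memory, and put $g=Hx$. After factors of $\Delta^{1/2}$ are absorbed into the coefficients, \eqref{eq:local} becomes
\begin{equation}\label{eq:face}
x_\tau\leftarrow x_\tau-W_\tau g_\tau-F_\tau y_\tau,\qquad y_\tau\leftarrow C_\tau g_\tau+D_\tau y_\tau .
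\end{equation}
Extend $E_\tau$, $\Pi$ and $\bd$ to states $z=(x,y)$ by assigning $y_\tau$ to block $\tau$. Then~\eqref{eq:face} reads $z\leftarrow S_\tau z$ with
\begin{equation}\label{eq:state}
S_\tau=I-E_\tau\Omega\widetilde H,\qquad\widetilde H=H\oplus I .
\end{equation}
Here $\Omega$ commutes with every $E_\tau$ and acts on block $\tau$ as $\left(\begin{smallmatrix}W_\tau&F_\tau\\-C_\tau&I-D_\tau\end{smallmatrix}\right)$.

The first lemma turns convergence from zero memory into a matrix inequality for the whole state. It applies Kalman's reduction to a minimal realization~\cite{Kalman} within each block.

\begin{lemma}\label{lem:reduction}
Let $0<\theta<\gamma$. The recursion~\eqref{eq:face} can be replaced by one of the same form, producing the same errors from zero memory, for which there is $\Sigma\succ0$ with
\begin{equation}\label{eq:lyap}
\sum_\tau\pi_\tau S_\tau\Sigma S_\tau^*\preceq(1-\theta)\Sigma .
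\end{equation}
\end{lemma}

\begin{proof}
Choose $\theta'\in(\theta,\gamma)$. Let $\mathcal V$ be the set of initial states from which $\E\|x^{(k)}\|^2=O((1-\theta')^k)$. It is a linear subspace containing every $(x,0)$. It is invariant under each $S_\tau$, because $\pi_\tau>0$.

Write $(0,y_\tau)$ for a state that vanishes outside the memory of block $\tau$. Applying $S_\tau$ to $(x,0)$ and subtracting the error part of the result shows that $(0,C_\tau g_\tau)\in\mathcal V$. Here $g_\tau$ is arbitrary, since $H$ is invertible. In the same way, $(0,y_\tau)\in\mathcal V$ implies $(0,D_\tau y_\tau)\in\mathcal V$. Thus $\mathcal V$ contains every state whose memories lie in the spaces $\mathcal R_\tau=\sum_{j\ge0}\operatorname{range}(D_\tau^jC_\tau)$. The memories never leave these spaces, so we restrict to them.

Next we take the quotient of $\mathcal R_\tau$ by $\{y_\tau:F_\tau D_\tau^jy_\tau=0\text{ for all }j\ge0\}$. This subspace is $D_\tau$-invariant and is annihilated by $F_\tau$. So the quotient recursion has the form~\eqref{eq:face} and produces the same errors.

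Now every state is in $\mathcal V$. Moreover, every nonzero state leads to a nonzero error with positive probability: if $x=0$ and $y_\tau\ne0$, it suffices to draw $\tau$ repeatedly. Hence, for some $j_0$, the quadratic form $q(z)=\sum_{j=0}^{j_0}\E[\|x^{(j)}\|^2\mid z^{(0)}=z]$ is positive definite. Since $\E q(z^{(k)})=\sum_{j=0}^{j_0}\E\|x^{(k+j)}\|^2$, we get $\E\|z^{(k)}\|^2=O((1-\theta')^k)$ from every initial state.

Put $\mathcal T(Z)=\sum_\tau\pi_\tau S_\tau ZS_\tau^*$. The series $\Sigma=\sum_{k\ge0}(1-\theta)^{-k}\mathcal T^k(I)$ then converges. It satisfies $\Sigma\succeq I$ and $\mathcal T(\Sigma)=(1-\theta)(\Sigma-I)$.
\end{proof}

The second lemma supplies the first two inequalities in the outline after Theorem~\ref{thm:limit}.

\begin{lemma}\label{lem:two}
Let $G$ be a random matrix taking finitely many values. Suppose that $\E[(I-G)\Sigma(I-G)^*]\preceq(1-\theta)\Sigma$, where $\Sigma\succ0$ and $\theta>0$. Then $L=\E G$ is invertible, and
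\[
L^{-1}\,\E[G\Sigma G^*]\,(L^*)^{-1}\preceq\frac1\theta\Sigma\preceq\frac4{\theta^3}L\Sigma L^* .
\]
\end{lemma}

\begin{proof}
Replacing $G$ by $\Sigma^{-1/2}G\Sigma^{1/2}$, we may assume that $\Sigma=I$. The hypothesis becomes
\[
\E[GG^*]\preceq L+L^*-\theta I=\theta^{-1}LL^*-\theta^{-1}(L-\theta I)(L-\theta I)^* .
\]
In particular $L+L^*\succeq\theta I$, so $\sigma_{\min}(L)\ge\theta/2$. This gives invertibility and the second inequality. The display also gives $\E[GG^*]\preceq\theta^{-1}LL^*$, which is the first.
\end{proof}

The third lemma says that the steps of a stable method cannot be much larger than its gradients. Only the error coordinates enter, which is why the size of the memory is absent from Theorem~\ref{thm:limit}.

\begin{lemma}\label{lem:step}
Let $g,d\in\C^n$ be random vectors with finite second moments $\Gamma=\E gg^*\succ0$ and $V=\E dd^*$. Draw $\tau$ independently of $(g,d)$, and suppose that $g^+=g-HE_\tau d$ satisfies $\E\,g^+(g^+)^*\preceq\Gamma$. Then
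\[
\pi_\tau V_{\tau\tau}\preceq4\Gamma_{\tau\tau}\quad\text{for every }\tau,\qquad\qquad\sum_\tau\pi_\tau\tr(\Gamma_{\tau\tau}^{-1}V_{\tau\tau})\le4b .
\]
\end{lemma}

\begin{proof}
When $\tau$ is drawn we have $g^+_\tau=g_\tau-d_\tau$, because $H_{\tau\tau}=I$. Hence $\pi_\tau\E(g_\tau-d_\tau)(g_\tau-d_\tau)^*\preceq\Gamma_{\tau\tau}$ for each fixed $\tau$. The first claim follows from $d_\tau d_\tau^*\preceq2g_\tau g_\tau^*+2(g_\tau-d_\tau)(g_\tau-d_\tau)^*$.

For the second, put $w=\Gamma^{-1/2}g$ and $u=\Gamma^{-1/2}HE_\tau d$. Then $\E ww^*=I$ and $\E\|w-u\|^2\le\E\|w\|^2$. Let $Q_\tau$ be the orthogonal projector onto the range of $\Gamma^{-1/2}HE_\tau$. Its rank is at most $b$, so independence gives $\E\|Q_\tau w\|^2\le b$. Therefore
\[
\E\|u\|^2\le2\re\E[u^*Q_\tau w]\le2\sqrt{b\,\E\|u\|^2},
\]
and $\E\|u\|^2\le4b$. For any vector $s$, restricting the maximum in $s^*\Gamma^{-1}s=\max_t(2\re t^*s-t^*\Gamma t)$ to vectors supported on $\tau$ gives $s^*\Gamma^{-1}s\ge s_\tau^*\Gamma_{\tau\tau}^{-1}s_\tau$. With $s=HE_\tau d$ this reads $\|u\|^2\ge d_\tau^*\Gamma_{\tau\tau}^{-1}d_\tau$. Taking expectations finishes the proof.
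\end{proof}

The fourth lemma constructs a Lyapunov function for one eigenmode of the mean motion of Algorithm~\ref{alg:lm}.

\begin{lemma}\label{lem:mode}
Let $h,\eta,\delta>0$ with $\delta^2\le\eta h$. There is a positive semidefinite form $\psi_h(x,y)=P|x|^2+2Q\re(\bar xy)+R|y|^2$ on $\C^2$ whose derivative along
\[
\dot x=-hx-y,\qquad\dot y=\eta hx-\delta y
\]
equals $-2\eta h|x|^2-2|y|^2$, and for which $P\le\min\{2\eta,\,3\eta h/\delta\}$ and $R\le2/\delta$.
\end{lemma}

\begin{proof}
Put
\[
s=\frac{\delta(h+\delta)+2\eta h}{(\eta+\delta)(h+\delta)},\qquad P=\eta s,\qquad Q=s-1,\qquad R=\frac{2-s}\delta .
\]
Half the derivative of $\psi_h$ is
\[
h(\eta Q-P)|x|^2+\big(\eta hR-P-(h+\delta)Q\big)\re(\bar xy)-(Q+\delta R)|y|^2=-\eta h|x|^2-|y|^2 .
\]
The matrix of the differential equation has negative trace and positive determinant, so all solutions tend to zero. Since $\psi_h$ decreases along them, $\psi_h\ge0$. The bounds on $P$ and $R$ follow from $0<s<2$ and $s\le\delta/\eta+2h/\delta\le3h/\delta$.
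\end{proof}

The last lemma records standard properties of symmetric iterations. Under~\eqref{eq:weighted}, a column $r$ of a face of $\tA\tX-\tA\tX^\ddagger$ is updated by
\[
r\leftarrow(I-G_\tau)r,\qquad G_\tau=A_{:\tau}W_\tau A_{:\tau}^*,
\]
where $W_\tau$ now denotes the face of $\tW_\tau$. We regard $G_\tau$ and $P_\tau$ as operators on the $n$-dimensional range of $A$.

\begin{lemma}\label{lem:symmetric}
Suppose that every $G_\tau$ is Hermitian. The second-moment map $\mathcal T(Z)=\E[(I-G_\tau)Z(I-G_\tau)]$ is self-adjoint on Hermitian matrices, and $\|\mathcal T\|=\max_{\|Z\|_F=1}\langle Z,\mathcal TZ\rangle$. The same holds on real symmetric matrices if every $G_\tau$ is real. If $\gamma>0$, then $\|\mathcal T\|\le1$ and $\gamma\le2\lambda_{\min}(\E G_\tau)$.
\end{lemma}

\begin{proof}
Self-adjointness follows from cyclicity of the trace. The map preserves positive semidefiniteness, so splitting $Z$ into positive and negative parts gives $|\langle Z,\mathcal TZ\rangle|\le\langle|Z|,\mathcal T|Z|\rangle$. This proves the formula for the norm. If $\gamma>0$, then $\mathcal T^k\to0$, so $\|\mathcal T\|\le1$. Finally, start from a unit eigenvector of $\E G_\tau$ with eigenvalue $\nu$. Then $\E\|r^{(k)}\|^2\ge\|\E r^{(k)}\|^2=(1-\nu)^{2k}$, so $1-\gamma\ge(1-\nu)^2\ge1-2\nu$.
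\end{proof}

\subsection{Proofs of main results for block-local methods}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
We may assume that $\gamma>0$. Fix a face and $0<\theta<\gamma$, and take $\Sigma$ from Lemma~\ref{lem:reduction}. Apply Lemma~\ref{lem:two} to $G=E_\tau\Omega\widetilde H$. Since $\Omega$ commutes with every $E_\tau$,
\[
L=\Pi\Omega\widetilde H,\qquad\E[G\Sigma G^*]=\Omega\,\Pi\bd(\widetilde H\Sigma\widetilde H)\,\Omega^* .
\]
As $L$ is invertible, so is $\Omega$, and the lemma gives
\begin{equation}\label{eq:cancel}
\widetilde H^{-1}\,\Pi^{-1}\bd(\widetilde H\Sigma\widetilde H)\,\widetilde H^{-1}\preceq\frac4{\theta^3}\,\Pi\,\Omega\widetilde H\Sigma\widetilde H\Omega^*\,\Pi .
\end{equation}
The weights $\Omega$ have cancelled on the left, as a gain matrix does in the limiting covariance of averaged stochastic approximation~\cite{PJ}.

Let $z=(x,y)$ be a random state with $\E zz^*=\Sigma$. Put $g=Hx$, and let $d$ be the error part of $\Omega\widetilde Hz$. Write $\Gamma=\E gg^*\succ0$, $\Gamma_0=\bd(\Gamma)$ and $V=\E dd^*$. Restricting~\eqref{eq:cancel} to the error coordinates gives
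\[
H^{-1}\Pi^{-1}\Gamma_0H^{-1}\preceq\frac4{\theta^3}\Pi V\Pi .
\]
The matrices $\Pi$ and $\Gamma_0$ commute. Multiplying on both sides by $\Gamma_0^{-1/2}\Pi^{-1/2}$, we obtain
\begin{equation}\label{eq:key}
JJ^*\preceq\frac4{\theta^3}Z,\qquad J=\Gamma_0^{-1/2}M^{-1}\Gamma_0^{1/2},\qquad Z=\Gamma_0^{-1/2}\Pi^{1/2}V\Pi^{1/2}\Gamma_0^{-1/2}.
\end{equation}

By~\eqref{eq:state}, one iteration changes $g$ to $g-HE_\tau d$. So~\eqref{eq:lyap} verifies the hypothesis of Lemma~\ref{lem:step}. That lemma gives $\tr Z\le4b$ and $Z_{\tau\tau}\preceq4I$ for all $\tau$. The norm of a positive semidefinite matrix is at most the sum of the norms of its diagonal blocks, so $\|Z\|\le4N$.

Finally, $J$ is similar to $M^{-1}$. Its Schur triangular form shows that $\|J\|_F^2\ge\tr(M^{-2})$ and $\|J\|\ge1/\lambda_{\min}(M)$. Taking traces and norms in~\eqref{eq:key} yields
\[
\theta^3\tr(M^{-2})\le16b,\qquad\theta^3\le16N\lambda_{\min}(M)^2 .
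\]
These hold in every face and for every $\theta<\gamma$. The last assertion of the theorem follows from $\max_f\tr(M_f^{-2})\ge\mu^{-2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:momentum}]
Fix a face, and let $W\succ0$ be the block-diagonal matrix of weights. In this proof, $x$ and $y$ are the error and the memory multiplied by $W^{-1/2}$, and $H=W^{1/2}A^*AW^{1/2}$. In both cases of the theorem, $H\succeq\lambda_0I$ and $H_{\tau\tau}\preceq I$, and $x^*Hx$ is the squared residual error. Put $g=Hx$ and $\delta=16\eta^2$. The hypotheses give $\delta\le\eta/2\le1/64$ and $\delta^2\le\eta\lambda_0$.

Drawing $\tau$ adds to $(x,y)$ the increment
\[
\xi_\tau=\big(-E_\tau(g+y),\;E_\tau(\eta g-\delta y)\big).
\]
It changes $x^*Hx$ by at most
\begin{equation}\label{eq:energy}
-2\re g_\tau^*(g_\tau+y_\tau)+\|g_\tau+y_\tau\|^2=-\|g_\tau\|^2+\|y_\tau\|^2 .
\end{equation}

Let $\Psi(x,y)$ be the sum of the forms $\psi_h$ of Lemma~\ref{lem:mode} over an orthonormal eigenbasis of $H$, with $h$ the corresponding eigenvalue. Positive semidefiniteness gives $\psi_h\le2P|x|^2+2R|y|^2$. Hence
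\begin{equation}\label{eq:psi}
0\le\Psi(x,y)\le\min\Big\{4\eta\|x\|^2,\ \frac{6\eta}\delta x^*Hx\Big\}+\frac4\delta\|y\|^2 .
\end{equation}
In each eigenmode, $\sum_\tau\xi_\tau$ is the vector field of Lemma~\ref{lem:mode}. Writing $\Psi^+$ for the value after one iteration and conditioning on the current state, we get
\[
N(\E\Psi^+-\Psi)=-2\eta\,x^*Hx-2\|y\|^2+\sum_\tau\Psi(\xi_\tau).
\]
By~\eqref{eq:psi}, the last sum is at most
\[
4\eta\|g+y\|^2+\frac4\delta\|\eta g-\delta y\|^2\le\Big(8\eta+\frac{8\eta^2}\delta\Big)\|g\|^2+(8\eta+8\delta)\|y\|^2\le\|g\|^2+\frac12\|y\|^2 .
\]
Set $\Phi=x^*Hx+\Psi$. Adding~\eqref{eq:energy} over all blocks and using~\eqref{eq:psi} again gives
\[
N(\E\Phi^+-\Phi)\le-2\eta\,x^*Hx-\frac12\|y\|^2\le-\frac\delta8\Phi=-2\eta^2\Phi .
\]
We always have $\Phi\ge x^*Hx$. Initially $y=0$, so Lemma~\ref{lem:mode} gives $\Phi\le(1+3\eta/\delta)x^*Hx\le x^*Hx/(4\eta)$. Iterating, and summing over columns and faces, proves the error bound. The bounds on the gap follow by substituting $\eta=\min\{1/32,(\lambda_0/256)^{1/3}\}$ and using $\lambda_0\le1$.
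\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:law}]
The two-sided bound combines Theorems~\ref{thm:limit} and~\ref{thm:momentum} with $\mu=\lambda/N$. For the example, take consecutive blocks of size $b$, and let every face of $\tA$ be $H^{1/2}$, where
\[
H=I_{N/2}\otimes\begin{pmatrix}1&1-\lambda\\1-\lambda&1\end{pmatrix}\otimes I_b .
\]
The smallest eigenvalue of $H$ is $\lambda$, and each diagonal entry of $H^{-1}$ is at least $1/(2\lambda)$. For any sampling distribution,
\[
\tr(M^{-2})\ge\sum_i\big((M^{-1})_{ii}\big)^2\ge\frac b{4\lambda^2}\sum_\tau\pi_\tau^{-2}\ge\frac{bN^3}{4\lambda^2}.
\]
Theorem~\ref{thm:limit} now gives $\gamma^3\le64\lambda^2/N^3$.
\end{proof}

\subsection{Proofs of main results for methods without memory}

\begin{proof}[Proof of Theorem~\ref{thm:symmetric}]
(a) Assume that $\gamma>0$, and put $w_\tau=\max_f\|G_{\tau,f}-P_{\tau,f}\|$. By Lemma~\ref{lem:symmetric}, $\langle Z,\mathcal TZ\rangle\le\|Z\|_F^2$ in every face. We use two choices of $Z$.

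First fix $\tau$ and a face that attains $w_\tau$. Let $u$ be a unit eigenvector of $I-G_\tau$ in the range of $P_\tau$ whose eigenvalue has modulus $w_\tau$. Taking $Z=uu^*$ gives $\pi_\tau w_\tau^2\le1$. Hence $\E w_\tau^2\le N$.

Next, $Z=I$ gives
\[
n\ge\E\|I-G_\tau\|_F^2=n-\E|\tau|+\E\|G_\tau-P_\tau\|_F^2 .
\]
So $\E\|G_\tau-P_\tau\|_F^2\le b$ in every face. Conjugate faces have equal norms, and therefore $\E w_\tau^2\le b\bar p$.

We have $G_{\tau,f}\preceq(1+w_\tau)P_{\tau,f}$, and the numbers $\pi_\tau(1+w_\tau)/(1+\E w_\tau)$ form a sampling distribution. Lemma~\ref{lem:symmetric} thus gives
\[
\gamma\le2\min_f\lambda_{\min}\Big(\sum_\tau\pi_\tau(1+w_\tau)P_{\tau,f}\Big)\le2(1+\E w_\tau)\mu^\star .
\]
The claim follows from $\E w_\tau\le(\E w_\tau^2)^{1/2}$.

(b) We first build a real $N\times N$ matrix. In $\R^N$, put $u=(N-1)^{-1/2}\sum_{j<N}e_j$ and $v=e_N$. Take the columns
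\[
a_j=\tfrac12(e_j+u)\quad(j<N),\qquad a_N=\sqrt\rho\,(u+\varepsilon v),\qquad\text{where }\rho=\frac{\sqrt N}{16},\quad\varepsilon^2=\frac1{4\sqrt N}.
\]
We call $a_N$ the special column. The others have norm at most one and satisfy
\[
\sum_{j<N}a_ja_j^*=\frac14\Big(\sum_{j<N}e_je_j^*+\big(N-1+2\sqrt{N-1}\big)uu^*\Big)\succeq\frac14\sum_{j<N}e_je_j^*+\frac N4uu^* .
\]
In particular, the matrix is invertible. For $G_j=a_ja_j^*$, uniform sampling and real symmetric $Z$,
\begin{equation}\label{eq:dirichlet}
N\big(\|Z\|_F^2-\langle Z,\mathcal TZ\rangle\big)=\sum_{j=1}^N\big(2\|Za_j\|^2-(a_j^*Za_j)^2\big).
\end{equation}
Each term with $j<N$ is at least $\|Za_j\|^2$. These terms therefore sum to at least $\frac14\sum_{j<N}\|Ze_j\|^2+\frac N4\|Zu\|^2$. For $t=u+\varepsilon v$, since $\varepsilon\le1/2$, we have
\[
2\|Zt\|^2\ge\varepsilon^2\|Zv\|^2-2\|Zu\|^2,\qquad|t^*Zt|\le2\|Zu\|+\varepsilon^2\|Zv\| .
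\]
As $\rho\varepsilon^2=1/64$, the last term of~\eqref{eq:dirichlet} is at least
\[
(\rho\varepsilon^2-2\rho^2\varepsilon^4)\|Zv\|^2-(2\rho+8\rho^2)\|Zu\|^2\ge\frac1{128}\|Zv\|^2-\frac N4\|Zu\|^2 .
\]
Thus~\eqref{eq:dirichlet} is at least $\|Z\|_F^2/128$, and Lemma~\ref{lem:symmetric} gives $\|\mathcal T\|\le1-1/(128N)$.

Now let each of $A_0,\dots,A_{\bar p-1}$ be a direct sum of $b$ copies of this matrix, and set $A_{-f}=A_f$. Block $j$ consists of the $j$th column of every summand. Since there are $b\bar p\ge N$ copies in all, we can permute the columns within the copies so that every block contains the special column of some copy. TRBAGS acts separately on the copies, so its gap is at least $1/(128N)$.

For any sampling distribution, some block has $\pi_\tau\le1/N$. In a copy whose special column lies in that block, $v$ is orthogonal to all other columns. The quadratic form of the expected projector at $v$ is then at most $\pi_\tau\varepsilon^2$. Hence $\mu\le1/(4N^{3/2})$.
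\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tubal}]
Let $\phi>0$ be a small absolute constant, to be chosen below. In face $1$, take the following columns in $\R\oplus\R^2$ and scalar weights:
\[
a_0=(1,0),\qquad a_\pm=(1,t_\pm),\qquad t_\pm=(\varepsilon,\pm\varepsilon^3)^\top,\qquad\omega_0=1,\qquad\omega_\pm=\phi(\varepsilon^2\pm i).
\]
The columns are linearly independent. Face $-1$ differs from face $1$ because $p\ge3$, and there we take the conjugate data. In all other faces we take the identity matrix and unit weights, for which the mean-square error contracts by the factor $2/3$. By Fact~\ref{fact:faces}, these data define a real tensor and real tubes. Testing the projectors in face $1$ on the third coordinate vector gives $\mu^\star\le\varepsilon^6$.

It remains to prove the rate in face $1$. Write the residual error as $r=(\alpha,w)\in\C\oplus\C^2$. Column $a_0$ sets $\alpha$ to zero. Column $a_\pm$ subtracts $\omega_\pm(\alpha+t_\pm^\top w)a_\pm$ from $r$. Direct calculation gives
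\[
\sum_\pm\omega_\pm=2\phi\varepsilon^2,\qquad\sum_\pm\omega_\pm t_\pm=2\phi\varepsilon^3\binom1i,\qquad\sum_\pm\omega_\pm t_\pm t_\pm^\top=2\phi\varepsilon^4\begin{pmatrix}1&i\\i&\varepsilon^4\end{pmatrix}.
\]
Both eigenvalues of $\Theta=\left(\begin{smallmatrix}1&i\\i&0\end{smallmatrix}\right)$ have real part $1/2$. So there is a fixed matrix $Y\succ0$ with $\Theta^*Y+Y\Theta=I$. Put $\Phi(r)=\varepsilon^2|\alpha|^2+w^*Yw$.

We sum the changes in $\Phi$ over the three columns, taking $\varepsilon\le1$ and writing $C$ for a sufficiently large absolute constant. Column $a_0$ contributes $-\varepsilon^2|\alpha|^2$. By the three identities above, the terms that are linear in the other two increments contribute at most
\[
-2\phi\varepsilon^4\|w\|^2+C\phi\varepsilon^3|\alpha|\,\|w\|+C\phi\varepsilon^8\|w\|^2 .
\]
Since $\Phi(a_\pm)=O(\varepsilon^2)$, the quadratic terms contribute at most $C\phi^2\varepsilon^2(|\alpha|^2+\varepsilon^2\|w\|^2)$. Using $C\phi\varepsilon^3|\alpha|\|w\|\le\frac14\varepsilon^2|\alpha|^2+C^2\phi^2\varepsilon^4\|w\|^2$, we obtain
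\[
3(\E\Phi^+-\Phi)\le-\Big(\frac34-C\phi^2\Big)\varepsilon^2|\alpha|^2-\big(2-(C+C^2)\phi-C\varepsilon^4\big)\phi\varepsilon^4\|w\|^2 .
\]
For small enough absolute constants $\phi$ and $\varepsilon_0$, the right side is at most $-\frac12\varepsilon^2|\alpha|^2-\phi\varepsilon^4\|w\|^2$. This is at most $-3c\varepsilon^4\Phi$ for an absolute constant $c\in(0,1/3]$. Since $\Phi$ is positive definite, $\gamma\ge c\varepsilon^4$.
\end{proof}

\section{Conclusion}

We have determined how far weights and local memory can improve on exact block solves under independent sampling. For a fixed number of blocks, the best number of iterations per digit is of order $\lambda^{-2/3}$ on every tensor of full column rank, and one buffer per block suffices. Accelerated coordinate descent remains faster when a shared iteration counter is available. Theorem~\ref{thm:limit} shows that no block-local method can match its dependence on $\lambda$. For memoryless methods, the tube length matters: symmetric weights can gain a factor of order $\sqrt{bp}$ and no more, while nonsymmetric tubal weights can reach the exponent $2/3$.

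The examples in Theorems~\ref{thm:symmetric} and~\ref{thm:tubal} are constructed, and we do not claim that they explain the deblurring experiment of~\cite{source}. The proof of Theorem~\ref{thm:limit} uses disjoint blocks, full column rank and fixed coefficients, so it does not cover overlapping blocks or adaptive steps. For an individual tensor, the two sides of Corollary~\ref{cor:law} differ by a factor that grows with $N$. Closing this gap is a natural next problem.

\end{document}
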